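# Sharp Prophet Inequalities for I.I.D. Rewards under Convex Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider i.i.d. rewards that arrive by a Poisson process and are multiplied by a known nonincreasing, right-continuous, integrable discount function $w$ with $w(0)=1$. Let $W(t)=\int_0^t w$ and $B=W(\infty)$. For every convex $w$, we prove that the optimal competitive ratio over all stopping rules, in the worst case over the reward distribution and the arrival rate, is
$$\inf_{y\ge0}\ \sup_{t\ge0}\ \frac{y\,w(t)+W(t)}{y+B}.$$
Two-point distributions are therefore extremal, in contrast with the undiscounted problem. Linear depreciation has ratio exactly $(\sqrt5-1)/2$, the largest value among convex discounts. When $w$ is also log-concave, an explicit threshold attains the optimum. Without convexity, we determine the advantage of the optimal ratio over $1/2$ to within a factor of $8$, and we characterize when it vanishes. The formula and the bounds also hold for discrete observations as the time step tends to zero.

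## 1 Introduction

A gambler inspects rewards one at a time and may keep only one, with no recall. A prophet inequality states what fraction of the expected maximum the gambler can secure. The best fraction is $1/2$ for independent rewards [14, 17]. For long i.i.d. sequences it is about $0.745$ [10, 12, 7].

In many selection problems a reward loses value with time, so that a draw $Y$ arriving at time $t$ pays $w(t)Y$. The basic question is how the optimal ratio depends on $w$. To our knowledge, the answer was known for two shapes. A hard deadline gives the constant $0.745$. Infinite-horizon geometric discounting with factor $\gamma$ gives $1/(1+\gamma)$ [6], which tends to $1/2$ in continuous time.

Kim and Perchet [13] recently analyzed piecewise constant discounts. They found sharp guarantees for policies that use a single acceptance probability, calibrated to the *effective horizon* $B=\int_0^\infty w$. Their upper bound for unrestricted stopping rules matches these guarantees in a limit where both tend to $1/2$. This leaves open the optimal ratio even for a reward that depreciates linearly.

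One obstacle is that the discounted prophet compares $w(s)Y$ with $w(t)Y'$. The winner depends on the sizes of the draws as well as their ranks. The benchmark is then no longer linear in the quantile function, a property that the sharp undiscounted analysis exploits.

We determine the optimal ratio for every convex, integrable discount function. The answer depends on the curve
$$t\longmapsto\bigl(w(t),\,W(t)/B\bigr),\qquad W(t)=\int_0^t w(s)\,ds .$$
The first coordinate is the fraction of a common reward that survives until time $t$. The second is the fraction of the value of rare, large rewards that arrives by time $t$. We show that, for convex $w$, this trade-off alone determines the worst case.

The results below concern Poisson arrivals, with the worst case taken over the arrival rate and the base distribution.

- **An exact formula for convex discounting.** For convex $w$, the optimal ratio is the largest $c$ such that $(c,c)$ lies in the convex hull of the curve above (Theorems 1 and 2). It lies between $1/2$ and $(\sqrt5-1)/2$, and linear depreciation attains the upper end (Corollary 3).

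- **An explicit rule with the optimal guarantee.** If $w$ is convex and log-concave, the optimal ratio is attained by a threshold on the base reward that is first constant and then falls linearly (Theorem 7).

- **A characterization of when $1/2$ can be beaten.** For every integrable discount function, convex or not, let $\varepsilon=\sup_t\{w(t)+W(t)/B-1\}$. The optimal ratio lies between $\frac12+\frac{\varepsilon}{16}$ and $\frac12+\frac{\varepsilon}{2}$ (Theorem 8).

The formula and the bounds pass to the limit of many discrete observations (Theorem 9). The method also gives the limiting ratio $1/(2-\beta)$ for finite-horizon geometric discounting whose total discount $\beta$ is at most $1/5$ (Corollary 10).

## 2 Related Work

**Classical prophet inequalities.** The constant $1/2$ is due to Krengel, Sucheston and Garling [14]. Samuel-Cahn [17] obtained it with one threshold. Splitting a reward into a truncated part and an excess, as we do, is standard since that work. Hill and Kertz [10], Kertz [12] and Correa et al. [7] determined the i.i.d. constant. Allaart [4] proved its Poisson version.

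**Discounted prophet inequalities.** Optimal stopping of discounted Poisson offers goes back to Karlin [11], Elfving [8] and Siegmund [18]. Boshuizen [6] proved the sharp i.i.d. inequality for infinite-horizon geometric discounting. Allaart [3] treated general discounts for bounded, arbitrarily dependent rewards.

The closest work is that of Kim and Perchet [13]. Our upper bound adapts their two-point instances. Our Lemma 4 is a Poisson extension of their effective-horizon comparison, and is a majorization inequality in the spirit of Marshall and Proschan [15]. The main new result is the matching lower bound.

**Random horizons and selection over time.** A random horizon with survival function $w$ poses the same problem to the gambler but has a stronger prophet [2, 9]. The model of prophet inequalities over time resembles linear discounting, again with a stronger prophet. There, Abels, Pitschmann and Schmand [1] proved the upper bound $(\sqrt5-1)/2$ using an instance similar to ours. That bound is not tight in their model: Perez-Salazar and Verdugo [16] characterized the optimum and computed it to be about $0.609$.

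**Reliability theory.** If $w$ is read as a survival function, our curve is a reflection of the scaled total-time-on-test plot [5]. The condition $\varepsilon=0$ is known as *new worse than used in expectation*. Ageing classes were applied to random-horizon prophet inequalities in [9].

## 3 Problem Statement

A *discount function* is a nonincreasing, right-continuous function $w:[0,\infty)\to[0,1]$ with $w(0)=1$ and $B:=\int_0^\infty w<\infty$. We write $W(t)=\int_0^t w$, with $w(\infty)=0$ and $W(\infty)=B$.

An *instance* consists of a rate $\lambda\in(0,\infty)$ and a distribution $D$ on $\mathbb R_+$ with finite positive mean. Offers arrive at the points $\sigma_1<\sigma_2<\cdots$ of a Poisson process of rate $\lambda$. Their base rewards $Y_1,Y_2,\dots$ are i.i.d. with law $D$, independently of the arrival times. Offer $i$ pays $X_i=w(\sigma_i)Y_i$. For $Y\sim D$, put
$$\phi(x):=\lambda\,\mathbb E(Y-x)_+ .$$

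**Stopping rule.** The gambler knows $w$, $\lambda$ and $D$, observes offers as they arrive, and accepts at most one. Let $V(t)$ be the optimal expected reward from the offers after time $t$. Conditioning on the next arrival gives
$$V(t)=\int_t^\infty\lambda e^{-\lambda(s-t)}\,\mathbb E\max\{w(s)Y,V(s)\}\,ds .$$
Also $V(t)\le\lambda\,\mathbb EY\,(B-W(t))$. Thus $V$ is Lipschitz and satisfies, almost everywhere, the classical equation [8, 18]
$$-V'(t)=\lambda\,\mathbb E\bigl(w(t)Y-V(t)\bigr)_+,\qquad V(\infty)=0. \tag{1}$$
Likewise, the value $U(t)$ of accepting the first offer after $t$ with $Y_i>\zeta(\sigma_i)$ satisfies
$$-U'(t)=\lambda\,\mathbb E\bigl[(w(t)Y-U(t))\mathbf 1\{Y>\zeta(t)\}\bigr]. \tag{2}$$

**Prophet benchmark and competitive ratio.** The prophet receives $Z=\sup_iX_i$, with mean $M=\mathbb EZ$. For $z>0$,
$$\mathbb P(Z\le z)=e^{-N(z)},\qquad N(z):=\lambda\int_0^\infty\mathbb P(w(s)Y>z)\,ds. \tag{3}$$
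The optimal competitive ratio is
$$\mathrm{CR}(w):=\inf_{\lambda,D}\frac{V(0)}{M}.$$
It does not depend on the units of time or reward, which we rescale freely.

## 4 Fundamental Limits for General Discount Functions

Define
$$H(y):=\sup_{t\in[0,\infty]}\{y\,w(t)+W(t)\},\qquad \kappa(w):=\inf_{y\ge0}\frac{H(y)}{y+B}. \tag{4}$$
Since $H(y)\ge\max\{y,B\}$, we always have $\kappa(w)\ge1/2$.

**Theorem 1.** *Every discount function satisfies $\mathrm{CR}(w)\le\kappa(w)$.*

*Proof sketch.* Let offers of size $y$ be very frequent, and add rare large offers that carry one unit of expected base reward per unit time. The prophet collects nearly $y+B$. A gambler who waits until time $t$ collects at most $yw(t)+W(t)$. See Appendix A.1. ∎

This bound can be far from tight. For a hard deadline, $\kappa(w)=1$ while $\mathrm{CR}(w)\approx0.745$ [4]. The next section shows that convexity closes the gap.

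## 5 The Optimal Ratio under Convex Discounting

**Theorem 2 (Main theorem).** *Every convex discount function satisfies $\mathrm{CR}(w)=\kappa(w)$.*

**Corollary 3.** *Let $w$ be a convex discount function.*

1. *We have $1/2\le \mathrm{CR}(w)\le(\sqrt5-1)/2$.*
2. *If $w$ is also log-concave, then $\mathrm{CR}(w)=w(t_*)$, where $t_*$ is the unique solution of $w(t)=W(t)/B$.*
3. *If $w(t)=(1-t)_+^a$ with $a\ge1$, then $\mathrm{CR}(w)$ is the root in $(0,1)$ of $c+c^{1+1/a}=1$. For $a=1$ this is $(\sqrt5-1)/2$.*

For comparison, the single-quantile guarantee of [13] can be written as $B^{-1}\int_0^\infty w(t)e^{-t/B}dt$. For linear depreciation this expression equals $(1+e^{-2})/2\approx0.568$, against the optimum $0.618$.

The proof has three parts. We bound the prophet by one who discounts exponentially. We show that a linearly falling threshold matches that prophet in a model problem. We then locate the model problem inside an arbitrary instance.

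### 5.1 Bounding the Expected Maximum

**Lemma 4.** *Let $w,\widetilde w$ be nonnegative, nonincreasing, integrable functions with $\int_0^tw\le\int_0^t\widetilde w$ for all $t$. Then, for every instance and every $f\ge0$,*
$$\mathbb E\max\Bigl\{f,\sup_iw(\sigma_i)Y_i\Bigr\}\le\mathbb E\max\Bigl\{f,\sup_i\widetilde w(\sigma_i)Y_i\Bigr\}.$$

The proof is in Appendix A.2. The choice $\widetilde w=\mathbf 1_{[0,B)}$ is the Poisson form of the comparison in [13]. We use an exponential $\widetilde w$ instead, because it keeps the loss that the prophet suffers by waiting.

### 5.2 A Descending Threshold

Define
$$L(u,x):=ux+\frac{1-u^2}{2},\qquad q(u):=L(u,u)=\frac{1+u^2}{2}. \tag{5}$$
Think of $u$ as a linear discount that runs down at unit speed. Then $L(u,x)$ is the payoff from accepting $x$, plus the income from rare large rewards, measured from the moment $u=1$. For a given $x$, the best moment to accept is $u=x$. This suggests accepting the first offer that exceeds $u$.

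**Lemma 5.** *Suppose the base rewards $\widehat Y_i$ lie in $[0,b]$, and let $\widetilde Z=\sup_ie^{-\sigma_i/2}\widehat Y_i$. Let $0\le a\le a'$ with $a'\ge b$. Let $J$ be absolutely continuous on $[a,a']$, with $J(a)\ge q(a)$ and*
$$J'(u)\ge\lambda\,\mathbb E\bigl[(L(u,\widehat Y)-J(u))\mathbf 1\{\widehat Y>u\}\bigr]\quad\text{a.e.} \tag{6}$$
*Then $J(a')\ge\mathbb E\max\{q(a),\widetilde Z\}$.*

*Proof sketch.* Put $\Delta(u)=\lambda\mathbb E(\widehat Y-u)_+$. The threshold falls to level $u$ without an acceptance with probability $e^{-\Delta(u)}$. Counting the overshoot of the accepted offer improves this to $(1-\Delta)e^{-\Delta}\le e^{-2\Delta}$. The factor $2$ pays for a prophet who discounts at rate $1/2$. See Appendix A.3. ∎

### 5.3 Reduction to Two-Point Instances

Call a discount function *regular* if, for some $T\in(0,\infty]$, it is continuous and positive on $[0,T)$ and zero on $[T,\infty)$. Convex discount functions are regular.

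Given $y>0$, call a time $t\in(0,T)$ *$y$-tangent* if
$$g(s):=w(s)-w(t)\Bigl(1+\frac{t-s}{y}\Bigr)$$
is nonnegative on $[0,\infty)$ and nonincreasing on $[0,t]$. This forces $t+y\le T$.

**Proposition 6.** *Let $w$ be regular, and let $y>0$ satisfy*
$$W(s)\le2y\bigl(1-e^{-s/(2y)}\bigr)\quad\text{for all }s\ge0. \tag{7}$$
*For every instance there are numbers $A,R\ge0$ such that*
$$M\le A+R\qquad\text{and}\qquad V(0)\ge w(t)A+\frac{W(t)}{B}R \tag{8}$$
*for $t=0$, for $t=\infty$, and for every $y$-tangent time $t$.*

At these times, the gambler does at least as well as in a two-point instance with common reward $A$ and rare rewards of total value $R$.

*Proof sketch.* Truncate each base reward at the running maximum of the optimal threshold $V/w$. Let $A$ be the prophet's value for the truncated rewards, and let $R$ be the total expected discounted excess. Around a tangent time, replacing $w$ by its tangent line turns (1) into (6). Lemmas 4 and 5 then give (8). See Appendix A.4. ∎

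*Proof sketch of Theorem 2.* Let $y$ attain the infimum in (4). Some mixture of two maximizers of $yw+W$ gives both $w$ and $W/B$ the mean $\kappa(w)$. By convexity, interior maximizers are $y$-tangent. The earlier maximizer has $w\ge1/2$, which yields (7). Averaging (8) gives $V(0)\ge\kappa(w)M$. Appendix A.5 contains the full proofs of the theorem and of Corollary 3. ∎

### 5.4 Algorithm

The argument above analyzes the optimal policy. If $w$ is both convex and log-concave, as linear and exponential discounts are, a simpler rule suffices.

> **Algorithm 1 (Capped descending threshold).**
> 1. Solve $w(t_*)=W(t_*)/B$ and put $y=w(t_*)/|w'(t_*)|$.
> 2. Compute $M$ from (3) and put $b=w(t_*)M$.
> 3. Accept the first offer with $Y_i>\min\{b,\ \phi(b)\,(t_*+y-\sigma_i)_+\}$.

For $w(t)=(1-t)_+$, the threshold at time $s\le1$ is $\min\{b,\phi(b)(1-s)\}$ with $b=\frac{\sqrt5-1}{2}M$.

**Theorem 7.** *If the discount function $w$ is convex and log-concave, Algorithm 1 has expected reward at least $\mathrm{CR}(w)\,M$ on every instance.*

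The proof is in Appendix A.6.

## 6 The $1/2$ Barrier Beyond Convex Discounting

Without convexity the formula can fail, but the same curve still controls the advantage over $1/2$. Define
$$\varepsilon(w):=\sup_{t\ge0}\Bigl\{w(t)+\frac{W(t)}{B}-1\Bigr\}\in[0,1].$$

**Theorem 8.** *Every discount function satisfies*
$$\frac12+\frac{\varepsilon(w)}{16}\le\mathrm{CR}(w)\le\kappa(w)\le\frac12+\frac{\varepsilon(w)}{2}.$$
*In particular, $\mathrm{CR}(w)=1/2$ if and only if $\int_t^\infty w\ge B\,w(t)$ for all $t$.*

*Proof sketch.* If $M$ is close to $2V(0)$, then offers of size close to $V(0)$ must be frequent near time $0$. Since base rewards are identically distributed, such offers are also frequent just before a time that nearly attains $\varepsilon(w)$. The gambler would profit from them there. See Appendix A.7. ∎

The ratio $\int_t^\infty w/w(t)$ is the effective horizon of the problem restarted at time $t$. So the i.i.d. assumption improves on $1/2$ exactly when the effective horizon at some time falls below its initial value.

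This never happens for log-convex $w$, because then $w(t+s)\ge w(t)w(s)$. For example, the hyperbolic discounts $(1+t)^{-a}$ with $a>1$ have ratio exactly $1/2$.

## 7 Discrete Time and Finite-Horizon Geometric Discounting

Let $1=w_{n,1}\ge w_{n,2}\ge\cdots\ge0$. Let $\mathrm{CR}_n$ be the optimal worst-case ratio for the sequence $(w_{n,i}Y_i)_{i\ge1}$ with i.i.d. base rewards of finite positive mean. Let $w_n$ be the step function equal to $w_{n,i}$ on $[(i-1)/n,i/n)$.

**Theorem 9.** *Let $w$ be a discount function. Suppose that $w(s)\le w_n(s)\le w((s-\delta_n)_+)$ for all $s$, where $0<\delta_n\to0$. Then*
$$\mathrm{CR}(w)\le\liminf_n\mathrm{CR}_n\le\limsup_n\mathrm{CR}_n\le\kappa(w).$$

The hypothesis holds for $w_{n,i}=w((i-1)/n)$. For example, the optimal ratio for the weights $1,\frac{n-1}{n},\dots,\frac1n$ converges to $(\sqrt5-1)/2$.

Proposition 6 also applies to some discount functions that end in a jump.

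**Corollary 10.** *Fix $0<\beta\le1/5$. Divide $n$ observations into $S$ phases of equal length, and give phase $s$ the weight $\gamma^{s-1}$, where $\gamma^S=\beta$. As $S\to\infty$, with $n$ any multiple of $S$, the optimal competitive ratio converges to $1/(2-\beta)$.*

This is the canonical model of [13], and $S=n$ is finite-horizon geometric discounting. In this range, the corollary shows that the upper bound $1/(1+\gamma-\gamma^S)$ derived in [13] is asymptotically exact. Both proofs are in Appendix A.8.

## 8 Conclusion

For Poisson arrivals, and in the limit of many discrete observations, the sharp i.i.d. prophet constant under convex integrable discounting is given by (4). For every integrable discount function, the same curve determines the advantage over $1/2$ up to a constant factor.

Two questions remain. One is whether the discrete analogue of (4) is exact for every finite convex weight sequence. The other is where two-point instances cease to be extremal as the discount approaches a hard deadline.

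## A Appendix

### A.1 Proof of Theorem 1: Two-point upper bound

Fix $y\ge0$ and $K>y$. Let small offers, with base reward $y$, arrive at rate $K$. Let large offers, with base reward $K$, arrive at rate $1/K$.

A rule that stops at time $\tau\in[0,\infty]$ receives at most
$$y\,w(\tau)+\sum_{i\text{ large},\ \sigma_i\le\tau}Kw(\sigma_i).$$
The process $s\mapsto\mathbf 1\{s\le\tau\}$ is predictable, so the sum has mean $\mathbb EW(\tau)$. Hence $V(0)\le H(y)$.

Fix $\ell>0$. The prophet may take the first large offer if it arrives by time $\ell$, and the first small offer otherwise. Thus
$$M\ge\int_0^\ell e^{-s/K}w(s)\,ds+e^{-\ell/K}\,y\int_0^\infty Ke^{-Ks}w(s)\,ds .$$
The right side tends to $W(\ell)+y$ as $K\to\infty$. Letting $\ell\to\infty$ gives $\mathrm{CR}(w)\le H(y)/(y+B)$. ∎

### A.2 Proof of Lemma 4: Comparison of expected maxima

Define $Z,N$ from $w$ and $\widetilde Z,\widetilde N$ from $\widetilde w$, as in (3). Both $N$ and $\widetilde N$ are integrable. Since $w$ is nonincreasing,
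$$\int_z^\infty N=\lambda\,\mathbb E\int_0^\infty(w(s)Y-z)_+\,ds=\lambda\,\mathbb E\sup_{s\ge0}\Bigl\{Y\int_0^sw-zs\Bigr\}.$$
The same identity holds for $\widetilde w$. Hence $\int_z^\infty(N-\widetilde N)\le0$ for all $z\ge0$. By concavity of $x\mapsto1-e^{-x}$ and Fubini's theorem,
$$\mathbb E\max\{f,Z\}-\mathbb E\max\{f,\widetilde Z\}\le\int_f^\infty e^{-\widetilde N}(N-\widetilde N)=\mathbb E\int_{\max\{f,\widetilde Z\}}^\infty(N-\widetilde N)\le0 .\qquad∎$$

### A.3 Proof of Lemma 5: The descending threshold

Write $\ln_+x=\ln\max\{x,1\}$. We first show that
$$\ln_+\bigl(x/q(u)\bigr)\le(x-u)_+\qquad(x,u\ge0). \tag{9}$$
We may assume $x\ge q(u)$. If $u\ge1$, then $q(u)\ge u\ge1$, so $\ln(x/q(u))\le(x-q(u))/q(u)\le x-u$. If $u<1$, add the inequalities $\ln x\le x-1$ and
$$-\ln q(u)=\int_u^1\frac{2v}{1+v^2}\,dv\le1-u .$$

Let $\Delta(u)=\lambda\mathbb E(\widehat Y-u)_+$. By (3) and (9),
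$$\mathbb P\bigl(\widetilde Z\le q(u)\bigr)=\exp\bigl(-2\lambda\,\mathbb E\ln_+(\widehat Y/q(u))\bigr)\ge e^{-2\Delta(u)} .$$

We have $L(u,x)=u(x-u)+q(u)$, and $\Delta'(u)=-\lambda\mathbb P(\widehat Y>u)$ almost everywhere. So (6) reads $J'\ge u\Delta-\Delta'\cdot(q-J)$. Since $q'(u)=u$,
$$\frac{d}{du}\Bigl[e^{-\Delta}(q-J)\Bigr]\le u(1-\Delta)e^{-\Delta}\le ue^{-2\Delta}\le q'(u)\,\mathbb P\bigl(\widetilde Z\le q(u)\bigr).$$
Integrate over $[a,a']$, using $J(a)\ge q(a)$ and $\Delta(a')=0$. This gives
$$q(a')-J(a')\le\int_{q(a)}^{q(a')}\mathbb P(\widetilde Z\le z)\,dz=q(a')-\mathbb E\max\{q(a),\widetilde Z\}.$$
The equality holds because $\widetilde Z\le b\le a'\le q(a')$. ∎

### A.4 Proof of Proposition 6: Reduction to two-point instances

**Step 1: The decomposition.** On $[0,T)$, define the continuous functions $\theta=V/w$ and $h(s)=\max_{[0,s]}\theta$. Put
$$A:=\mathbb E\sup_{\sigma_i<T}w(\sigma_i)\min\{Y_i,h(\sigma_i)\},\qquad R(t):=\int_0^{\min\{t,T\}}w(s)\phi(h(s))\,ds ,$$
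where an empty supremum is zero. Let $R=R(\infty)$. This is the expected sum of the excesses $w(\sigma_i)(Y_i-h(\sigma_i))_+$, so $M\le A+R$.

Because $\phi(h(s))$ is nonincreasing in $s$,
$$R(t)\ge\frac{W(t)}{B}R. \tag{10}$$
By (1), $-V'=w\phi(\theta)\ge w\phi(h)$ on $[0,T)$. So $V(t)+R(t)$ is nonincreasing. In particular $V(0)\ge R$, which is (8) for $t=\infty$.

If $h(s)=\theta(s')$ with $s'\le s$, then
$$w(s)h(s)\le w(s')\theta(s')=V(s'). \tag{11}$$
Hence $A\le V(0)$, which is (8) for $t=0$.

**Step 2: Normalization and a bound on $A$.** Fix a $y$-tangent time $t$, and rescale time so that $y=1$. Let $b=h(t)$, and choose $s_0\le t$ with $\theta(s_0)=b$.

With positive probability, the first offer after $s_0$ has discount below $w(s_0)$. Hence $b<\operatorname{ess\,sup}Y$, and so $\phi(b)>0$. Rescale rewards so that $\phi(b)=1$. Put
$$\widehat Y_i=\min\{Y_i,b\},\qquad\widetilde Z=\sup_ie^{-\sigma_i/2}\widehat Y_i .$$

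Let $s_1=\inf\{s\in[t,T):\theta(s)>b\}$, with $s_1=T$ if this set is empty. Put $f=V(s_1)$, so that $f\le V(t)\le b$.

An offer at a time $s$ with $h(s)\le b$ contributes at most $w(s)\widehat Y$ to the supremum defining $A$. If $h(s)>b$, then (11) applies with $s'\ge s_1$, and the offer contributes at most $f$. By (7) and Lemma 4,
$$A\le\mathbb E\max\{f,\widetilde Z\}\le b. \tag{12}$$

**Step 3: Removing the excess above $b$.** Define
$$C(s):=\frac{V(s)+W(s)-W(t)}{w(t)},\qquad p(s,x):=\frac{w(s)x+W(s)-W(t)}{w(t)}. \tag{13}$$
On $[s_0,s_1)$ we have $\theta\le b$. There (1) gives $-V'=w\phi(b)+\lambda\mathbb E(w\widehat Y-V)_+$, that is,
$$-C'(s)=\lambda\,\mathbb E\bigl(p(s,\widehat Y)-C(s)\bigr)_+ . \tag{14}$$
In particular, $C$ is nonincreasing on this interval.

Since $h=b$ on $[s_0,t]$, we have $R(t)-R(s_0)=W(t)-W(s_0)$. Therefore
$$V(0)\ge V(s_0)+R(s_0)=w(t)C(s_0)+R(t).$$
By (10), it remains to prove $C(s_0)\ge A$. By (12), we may assume that
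$$C(s_0)<b. \tag{15}$$

**Step 4: Comparison with the tangent line.** For $0\le s\le t+1$, write $u=1+t-s$. With $g$ as in the definition of a tangent time,
$$w(t)\bigl[p(s,x)-L(u,x)\bigr]=g(s)x+\int_t^sg .$$
For $s\ge t$ and $x\ge0$, the right side is nonnegative. For $s<t$ it is at least $g(s)(x-(t-s))$. Hence, for $x\ge0$,
$$p(s,x)\ge L(u,x)\quad\text{whenever } s\ge t\text{ or }x\ge u. \tag{16}$$
Also, $L(u,b)-b=(u-1)\bigl(b-\frac{1+u}{2}\bigr)$, so
$$L(u,b)\ge b\quad\text{whenever $u$ lies between $1$ and $b$.} \tag{17}$$

**Step 5: The two endpoints.** Let $u_0=1+t-s_0\ge1$. If $b\ge u_0$, then (16) and (17) give $C(s_0)=p(s_0,b)\ge b$, contrary to (15). Thus
$$C(s_0)<b<u_0\le q(u_0).$$

Let $s_2=\min\{s_1,t+1\}$ and $u_2=1+t-s_2\in[0,1]$. We claim that $C(s_2)\ge q(u_2)$.

- If $u_2=0$, then $C(s_2)\ge p(s_2,0)\ge L(0,0)=q(0)$.
- If $u_2>0$, then $s_2=s_1<t+1\le T$, so $\theta(s_2)=b$ by continuity. Hence
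$$L(u_2,b)\le p(s_2,b)=C(s_2)\le C(s_0)<b .$$
By (17), this excludes $b\le u_2$. So $b>u_2$, and $C(s_2)\ge L(u_2,b)\ge q(u_2)$.

**Step 6: Conclusion.** By continuity, there is $s_3\in[s_0,s_2]$ with $C(s_3)=q(u_3)$, where $u_3=1+t-s_3$. Since $t\le s_2\le s_1$,
$$q(u_3)=C(s_3)\ge C(s_2)\ge V(s_2)\ge f .$$
By (14) and (16), the function $J(u)=C(1+t-u)$ satisfies (6) on $[u_3,u_0]$. As $u_0>b$, Lemma 5 and (12) give
$$C(s_0)\ge\mathbb E\max\{q(u_3),\widetilde Z\}\ge\mathbb E\max\{f,\widetilde Z\}\ge A .\qquad∎$$

### A.5 Proofs of Theorem 2 and Corollary 3: Convex discount functions

A convex discount function is continuous on $[0,\infty]$, so the supremum defining $H$ is attained on $[0,T]$.

**Lemma 11.** *Let $w$ be a convex discount function, let $y>0$, and let $t\in[0,T)$ maximize $yw+W$. If $t>0$, then $t$ is $y$-tangent. If $w(t)\ge1/2$, then (7) holds.*

*Proof.* For $t>0$, maximality gives $yw'_+(t)+w(t)\le0\le yw'_-(t)+w(t)$. Convexity gives $w'_-(t)\le w'_+(t)$. Hence $w'(t)=-w(t)/y$. The function $g$ is then convex with $g(t)=g'(t)=0$, so $t$ is $y$-tangent.

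Now suppose $w(t)\ge1/2$. We claim that $W(s)\le2y(1-w(s))$ for all $s$. This is trivial at $s=0$. For $0<s\le t$, the inequality $g(0)\ge g(s)$ gives
$$1-w(s)\ge\frac{w(t)s}{y}\ge\frac{W(s)}{2y}.$$
For $s>t$, maximality gives
$$W(s)\le W(t)+y\bigl(w(t)-w(s)\bigr)\le2y\bigl(1-w(s)\bigr).$$
The claim says that $(e^{s/(2y)}W)'\le e^{s/(2y)}$. Integrating gives (7). ∎

**Proof of Theorem 2.** Write $\kappa=\kappa(w)$. The continuous function $H(x)/(x+B)$ equals $1$ at $x=0$ and tends to $1$ as $x\to\infty$. It is below $1$ at $x=B$, because no time has both $w=1$ and $W=B$. So it attains its minimum $\kappa$ at some $y\in(0,\infty)$.

The line $x\mapsto\kappa(x+B)$ supports the convex function $H$ at $y$. Let $t_1\le t_2$ be the smallest and largest maximizers of $yw+W$ on $[0,T]$. Since $H$ is the maximum of a compact family of affine functions, its subdifferential at $y$ is $[w(t_2),w(t_1)]$. Hence, for some $\pi\in[0,1]$,
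$$\pi w(t_1)+(1-\pi)w(t_2)=\kappa .$$
Both times are maximizers, so
$$\pi W(t_1)+(1-\pi)W(t_2)=H(y)-\kappa y=\kappa B .$$

We have $w(t_1)\ge\kappa\ge1/2$, so Lemma 11 gives (7). Each $t_j$ is $0$, or $T$, or $y$-tangent. The time $T$ has the same values of $w$ and $W$ as the time $\infty$. Thus (8) holds at $t_1$ and $t_2$, and averaging gives
$$V(0)\ge\kappa(A+R)\ge\kappa M .$$
Theorem 1 gives the reverse bound. ∎

The proof shows that $(\kappa,\kappa)$ lies in the convex hull of the curve $(w,W/B)$. Conversely, if $(c,c)$ lies in that hull, then $H(x)\ge c(x+B)$ for all $x\ge0$, so $c\le\kappa$. This is the geometric description given in the introduction.

**Proof of Corollary 3.** *Part 1.* Fix $0<t<T$ and let $r=-w'_+(t)>0$. Convexity gives
$$B-W(t)\ge\frac{w(t)^2}{2r},\qquad1-w(t)^2=\int_0^t2w|w'|\ge2rW(t).$$
Eliminating $r$ gives $W(t)\le B(1-w(t)^2)$. This also holds at $t=0$ and $t=T$. For $c=(\sqrt5-1)/2$, it follows that
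$$H(2cB)\le B\max_{v}\,(2cv+1-v^2)=B(1+c^2)=c\,(2cB+B).$$
So $1/2\le\kappa\le c$.

*Part 2.* On $[0,T]$, the function $w-W/B$ decreases strictly from $1$ to $-1$, so $t_*\in(0,T)$ is unique. Convexity and log-concavity together make $w$ differentiable on $(0,T)$, with $|w'|/w$ positive and nondecreasing.

For each $x\ge0$, the derivative of $xw+W$ on $(0,T)$ is $w\cdot(1-x|w'|/w)$. So $xw+W$ is unimodal: first nondecreasing, then nonincreasing. For $y=w(t_*)/|w'(t_*)|$ its maximum is at $t_*$, and therefore $H(y)=w(t_*)(y+B)$. Evaluating at $t_*$ also gives $H(x)\ge w(t_*)(x+B)$ for all $x$. Hence $\kappa=w(t_*)$.

*Part 3.* This $w$ is convex and log-concave, and $W/B=1-w^{1+1/a}$. Apply Part 2. ∎

### A.6 Proof of Theorem 7: The explicit rule

Write $t=t_*$ and $\kappa=w(t)=\mathrm{CR}(w)$. By the proof of Corollary 3 and Lemma 11, the time $t$ is $y$-tangent and (7) holds. Since $b<M\le\operatorname{ess\,sup}Y$, we have $\phi(b)>0$. Rescale so that $y=\phi(b)=1$. The threshold is then $\zeta(s)=\min\{b,(1+t-s)_+\}$.

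Let $U$ be the value function of the rule. Define $\widehat Y$, $\widetilde Z$ and $p$ as in Appendix A.4, using the present $b$. Define $C$ by (13) with $U$ in place of $V$. Inequalities (16) and (17) still apply. Since $\zeta\le b$, equation (2) gives
$$-C'(s)=\lambda\,\mathbb E\bigl[(p(s,\widehat Y)-C(s))\mathbf 1\{Y>\zeta(s)\}\bigr]. \tag{18}$$

The goal $U(0)\ge b$ is equivalent to $C(0)\ge m$, where
$$m:=p(0,b)=\frac{\kappa M-\kappa B}{\kappa}=M-B .$$
Truncating at $b$ and applying Lemma 4 gives $M\le\mathbb E\widetilde Z+B\phi(b)$. Thus $m\le\mathbb E\widetilde Z<b$. If $b\ge1+t$, then (16) and (17) would give $m\ge b$. So $s_b:=1+t-b$ is positive.

**The descending part.** By (16) and (18), the function $J(u)=C(1+t-u)$ satisfies (6) on $[0,b]$. Also $J(0)\ge p(1+t,0)\ge q(0)$. Lemma 5 gives $C(s_b)\ge\mathbb E\widetilde Z\ge m$.

**The constant part.** We have $p(0,b)=m$ and $p(s_b,b)\ge q(b)\ge b>m$. The function $p(\cdot,b)$ is unimodal, as shown in the proof of Corollary 3. Hence $p(s,b)\ge m$ on $[0,s_b]$.

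On that interval, (18) gives $-C'\ge\nu(m-C)$ with $\nu=\lambda\mathbb P(Y>b)$. So $e^{-\nu s}(C(s)-m)$ is nonincreasing there. It is nonnegative at $s_b$, and therefore $C(0)\ge m$. ∎

### A.7 Proof of Theorem 8: The advantage over $1/2$

The upper bounds follow from Theorem 1 and the choice $y=B$ in (4). For the lower bound, rescale so that $B=1$ and $V(0)=1$. It suffices to prove $M\le2-\varepsilon(w)/4$.

**Step 1: Two sources of slack.** Put
$$G(s)=\int_0^s\lambda\,\mathbb E(w(r)Y-1)_+\,dr,\qquad d=\int_0^\infty\lambda\,\mathbb E\bigl(\min\{w(s)Y,1\}-V(s)\bigr)_+ds .$$
By (1), $G(\infty)=1-d$ and $V\le1-G$. In particular $0\le d\le1$. Where $w>0$, the ratio $G'/w=\phi(1/w)$ is nonincreasing. Hence $G\ge(1-d)W$, and
$$V(s)\le1-(1-d)W(s). \tag{19}$$
Since $\int_1^\infty N=G(\infty)$, formula (3) gives
$$M\le2-d-\int_0^1e^{-N(z)}dz. \tag{20}$$

This settles the case $\varepsilon(w)=0$. Otherwise, fix $t$ with $\varepsilon_t:=w(t)+W(t)-1>0$. We show that $M\le2-\varepsilon_t/4$. By (20), we may assume $d<\varepsilon_t$.

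**Step 2: Two lower bounds on $d$.** Fix $0<\eta<(\varepsilon_t-d)/2$. Let $k(s)=\lambda\mathbb P(w(s)Y>1-\eta)$, so that $\int_0^\infty k=N(1-\eta)$. In the definition of $d$, count only offers with $w(s)Y>1-\eta$. By (19),
$$d\ge\int_0^\infty k(s)\bigl[(1-d)W(s)-\eta\bigr]ds. \tag{21}$$

Next, consider offers at time $t-s$, for $0\le s\le t$, that have $Y>1-\eta$. They arrive at rate at least $k(s)$. We have $W(t-s)\ge W(t)-W(s)$, because $w$ is nonincreasing. So by (19), each such offer satisfies
$$\min\{w(t-s)Y,1\}-V(t-s)\ge\varepsilon_t-d-\eta-(1-d)W(s).$$
For $s>t$ the right side is negative, since $(1-d)W(s)\ge W(t)-d\ge\varepsilon_t-d$. Therefore
$$d\ge\int_0^\infty k(s)\bigl[\varepsilon_t-d-\eta-(1-d)W(s)\bigr]ds. \tag{22}$$

**Step 3: Conclusion.** Adding (21) and (22) gives $N(1-\eta)\le d/x$, where $x=(\varepsilon_t-d)/2-\eta$. For $x>3d/2$ we have $e^{-d/x}\ge e^{-2/3}>1/2$. Thus
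$$\int_0^1e^{-N(z)}dz\ge\int_0^{(\varepsilon_t-d)/2}e^{-d/x}dx\ge\frac12\Bigl(\frac{\varepsilon_t-d}{2}-\frac{3d}{2}\Bigr)=\frac{\varepsilon_t}{4}-d .$$
By (20), $M\le2-\varepsilon_t/4$. Take the supremum of $\varepsilon_t$ over $t$. ∎

### A.8 Proofs of Theorem 9 and Corollary 10: Discrete observations

Let $W_n(s)=\int_0^sw_n$. The hypothesis gives
$$W_n(s)\le\min\bigl\{s,\ \delta_n+W((s-\delta_n)_+)\bigr\}. \tag{23}$$

**Upper bound.** Fix $y\ge0$. Let $Y=y+1/(n\alpha)$ with probability $\alpha$, and $Y=y$ otherwise. As in Appendix A.1, a rule $\tau$ earns at most
$$\mathbb E\bigl[y\,w_{n,\tau}+W_n(\tau/n)\bigr]\le\sup_s\{yw_n(s)+W_n(s)\}\le H(y)+\delta_n .$$
The prophet may take the first large reward among the first $\ell$ observations, and the first observation if there is none. Letting $\alpha\to0$ and then $\ell\to\infty$, this earns $y+W_n(\infty)\ge y+B$. Hence $\mathrm{CR}_n\le(H(y)+\delta_n)/(y+B)$.

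**Lower bound.** We use block maxima, as in [4]. Let $F$ be the distribution function of $D$. We may assume $F(0)>0$. Indeed, replacing each reward by $0$ independently with probability $\alpha$ cannot help the gambler, and it leaves the prophet at least a fraction $1-\alpha$ of the original value.

Consider the Poisson instance in which base rewards above $x\ge0$ arrive at rate $-n\ln F(x)$. Its rate and mean are finite, because $-\ln F\le(1-F)/F(0)$. Let $V(0)$ and $M$ be its values under $w$. The largest base rewards in the blocks $[(i-1)/n,i/n)$ are i.i.d. with law $D$, where an empty block counts as $0$.

The discrete gambler can sample each block conditionally on its maximum and run any Poisson rule, accepting the block in which that rule stops. Since $w_n\ge w$, and randomization does not increase an optimal stopping value, the discrete value is at least $V(0)$.

The discrete prophet is the Poisson prophet under $w_n$. Apply (23) separately for $s\le\sqrt{\delta_n}$ and $s\ge\sqrt{\delta_n}$. For large $n$ this gives $W_n\le r_nW$, where
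$$r_n=\max\Bigl\{\frac1{w(\sqrt{\delta_n})},\ 1+\frac{\sqrt{\delta_n}}{w(\sqrt{\delta_n})}\Bigr\}\longrightarrow1 .$$
By Lemma 4, the discrete prophet's value is at most $r_nM$. Hence $\mathrm{CR}_n\ge\mathrm{CR}(w)/r_n$, which proves Theorem 9. ∎

**Proof of Corollary 10.** Let $T=\ln(1/\beta)$ and $w(s)=e^{-s}\mathbf 1\{s<T\}$. Then $B=1-\beta$ and $H(1)=1$, so $\kappa(w)\le1/(2-\beta)$.

Take $y=1$ and $t=\ln(2-\beta)$. Since $\beta(2-\beta)\le9/25<1/e$, we have $t+1<T$, so $t$ is $1$-tangent. Condition (7) holds because $w(s)\le e^{-s/2}$. Moreover,
$$w(t)=\frac{W(t)}{B}=\frac1{2-\beta}.$$
Proposition 6 and Theorem 1 give $\mathrm{CR}(w)=\kappa(w)=1/(2-\beta)$.

Rescale time so that $w(s)=\beta^s\mathbf 1\{s<1\}$. The phase weights then satisfy the hypothesis of Theorem 9 with $\delta_n=1/S$. ∎
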